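# Minimum signal size in high-dimensional linear discriminant analysis: a sharp threshold and conditional optimality of the moderately clipped LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle properties of penalized linear discriminant analysis (LDA) require a lower bound on the non-zero coefficients of the direction vector. We ask how small this bound can be, for arbitrary methods and for polynomial time methods. We consider two Gaussian classes at a fixed Mahalanobis distance, with $n$ samples and $p$ variables. At most $q\le p/2$ variables are relevant, where $q\to\infty$ and $q\log p=o(n)$. The marginal covariance matrix is unknown. Its diagonal is at most one, its eigenvalues are bounded and at least $\rho\in(0,1)$, and the diagonal of its inverse is at most $v\in(1,1/\rho]$. Let $\tau_k=\sigma\sqrt{2\log k/n}$, where $\sigma^2$ is the residual variance.

We prove that exact selection has the sharp minimax threshold $\sqrt v(\tau_p+\tau_q)$, which is attained in polynomial time if $n\gg q^2\log p$. The moderately clipped LASSO with a small shrinkage parameter succeeds in polynomial time above $\tau_p/\rho+\sqrt v\tau_q$. Our main result is a reduction from sparse principal component analysis with a negative spike whose non-zero entries are equal. Suppose that this problem is hard, that $n=q^\nu$ with $1<\nu<2$, and that $p$ is a sufficiently large power of $q$. Then no polynomial time method improves on $\tau_p/\rho$ by any prescribed constant factor, and LASSO is optimal in the same sense for the classification loss of the estimated direction. The hardness assumption is unproved, and we support it by a lower bound for low-degree polynomials.

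**Keywords:** high-dimensional LDA, moderately clipped LASSO, MCP, minimum signal size, statistical-computational gap

## 1. Introduction

Linear discriminant analysis (LDA) classifies an observation by projecting it on a direction vector, which is proportional to a vector of least square coefficients. When the number $p$ of variables exceeds the sample size $n$ and only $q$ variables enter the direction, it is natural to penalize the least square problem. Mai *et al.* (2012) used LASSO (Tibshirani, 1996). Chang *et al.* (2021) used the moderately clipped LASSO (MCL) of Kwon *et al.* (2015), a family that runs from LASSO to the minimax concave penalty (MCP) of Zhang (2010).

Chang *et al.* (2021) proved an oracle property for signals of larger order than $q\sqrt{\log p/n}$, and noted that regression needs only the order $\sqrt{\log p/n}$. Convex methods for LDA reach the latter order under an irrepresentable condition (Kolar and Liu, 2015; Gaynanova and Kolar, 2015). The optimal order of the classification error is also known (Cai and Zhang, 2019). Since many methods share these orders, a comparison between them has to be made through the constants.

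The constant for MCL has a simple origin. The tuning parameter $\lambda$ must exceed the noise level $\tau_p=\sigma\sqrt{2\log p/n}$. The concavity $1/a$ of the penalty must stay below the least eigenvalue $\rho$ of the design. The coefficients must lie beyond the concave part of the penalty, which ends near $a\lambda$. These are the requirements of Lemma 3 in Chang *et al.* (2021), and together they ask for signals of size $\tau_p/\rho$. They look like limitations of one penalty and one proof.

In this paper, we show that under a hardness assumption they describe the limit of polynomial time computation. We prove three results for Gaussian LDA with an unknown, well-conditioned covariance matrix and $q\log p=o(n)$.

1. The statistical threshold for exact selection is $\sqrt v(\tau_p+\tau_q)$, where $v$ bounds the diagonal of the inverse covariance matrix. It does not involve $\rho$, and it is attained in polynomial time if $n\gg q^2\log p$.
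2. MCL with a small shrinkage parameter reaches the oracle estimator after $O(\log q)$ convex problems when the signals exceed $\tau_p/\rho+\sqrt v\tau_q$.
3. If $\log q/\log p$ is small enough, any method that succeeds with signals of size $(1-\epsilon)\tau_p/\rho$ solves a negatively spiked sparse principal component problem. So does any method that improves the worst-case classification loss of LASSO by a factor $1-\epsilon$. We prove that low-degree polynomials cannot detect this spike when $n\ll q^2$.

The closest computational lower bounds concern linear regression. Zhang *et al.* (2014), Gupte *et al.* (2024) and Gao and Aragam (2025) showed, under complexity assumptions, that efficient methods must depend on a restricted eigenvalue. Buhai *et al.* (2024) and Kelner *et al.* (2024) obtained a gap from a negative spike, and we take the use of such a spike from them. As far as we know, these bounds separate efficient methods from optimal ones only when the eigenvalue tends to zero, and none identifies a constant. Our reduction applies to every fixed $\rho<1$ and matches the constant of a method in routine use. It adds the signal to all candidate variables, relevant or not, and hides the false signals among the extremes of many noise variables.

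Sharp statistical limits of selection are known for the sequence model (Butucea *et al.*, 2018) and for sparse Gram matrices with random supports (Jin *et al.*, 2014). See Ndaoud and Tsybakov (2020) for independent covariates. Our threshold needs no sparsity of the covariance matrix or its inverse, and it allows $q\gg\sqrt n$.

Section 2 reviews the penalized LDA. Section 3 gives the statistical threshold and the properties of MCL, and Section 4 gives the reduction. Section 5 concludes. All proofs are in the Appendix.

## 2. Penalized linear discriminant analysis

### 2.1. Linear discriminant analysis and least square estimation

Let $C\in\{1,2\}$ be a label with probabilities $\pi_1,\pi_2$, and let $X\mid C=c\sim N_p(\mu_c,\Sigma)$ with $\Sigma$ positive definite. Put

$$\theta=\mu_2-\mu_1,\qquad \Delta^2=\theta^T\Sigma^{-1}\theta,\qquad \omega=\pi_1\pi_2,\qquad \Omega=\mathrm{Cov}(X)=\Sigma+\omega\theta\theta^T .$$

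Regressing the coded label $(-1)^C/\pi_C$ on $X$ gives the coefficient vector and residual variance

$$\beta^*=\Omega^{-1}\theta=\frac{\Sigma^{-1}\theta}{1+\omega\Delta^2},\qquad \sigma^2=\frac1\omega-\theta^T\beta^*=\frac1{\omega(1+\omega\Delta^2)}. \tag{2.1}$$

Thus $\beta^*$ is a positive multiple of the Bayes direction. Let $\mathcal A=\mathrm{supp}(\beta^*)$, $\mathcal N=\mathcal A^c$ and $s=\mathrm{sign}(\beta^*_{\mathcal A})$.

A direction $\beta\ne0$ separates the classes by the distance $\Delta(\beta)=|\theta^T\beta|/(\beta^T\Sigma\beta)^{1/2}$. We measure its classification loss by

$$L(\beta)=\min_{c\in\mathbb R}(c\beta-\beta^*)^T\Omega(c\beta-\beta^*)=\frac1{\omega\{1+\omega\Delta(\beta)^2\}}-\sigma^2 .$$

This is an increasing function of the error of the best rule based on $\beta^TX$. For balanced classes, that error is $\Phi(-\Delta(\beta)/2)$.

Given $n$ independent samples, let $\hat\theta$ be the difference of the class means, $Z$ the centered design matrix, and $\hat\Omega=Z^TZ/n$. The first lemma lets us compute as in linear regression. It is a contiguity form of the classical correspondence between the two sampling theories (Fisher, 1938).

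**Lemma 1.** *Fix $\pi_1$ and $\Delta$, and let the other parameters depend on $n$. On an extended probability space, we can write*

$$\hat\theta=t(\hat\Omega\beta^*+g),\qquad t=1+o_P(1),$$

*with the following property. Let $\mathbf P_0$ be the law under which $n\hat\Omega$ is Wishart with $n-1$ degrees of freedom and scale $\Omega$, and $g\mid\hat\Omega\sim N_p(0,\sigma^2\hat\Omega/n)$. If a sequence of events determined by $(\hat\Omega,g)$ has probability tending to zero under $\mathbf P_0$, then it also does in the LDA model.*

### 2.2. Moderately clipped LASSO

The MCL penalized LDA uses the objective function

$$Q_{\lambda,\gamma}(\beta)=\tfrac12\beta^T\hat\Omega\beta-\hat\theta^T\beta+\sum_{j=1}^pJ_{\lambda,\gamma}(|\beta_j|),\qquad J'_{\lambda,\gamma}(x)=\max\{\lambda-x/a,\gamma\},$$

where $J_{\lambda,\gamma}(0)=0$, $a>1$ and $0\le\gamma\le\lambda$. The case $\gamma=0$ is MCP, and $\gamma=\lambda$ is LASSO. The oracle LASSO $\hat\beta^{oL,\gamma}$ minimizes $\frac12\beta^T\hat\Omega\beta-\hat\theta^T\beta+\gamma\|\beta\|_1$ subject to $\beta_{\mathcal N}=0$.

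We compute MCL by the convex-concave procedure, as Kim *et al.* (2008) did for a related penalty. Let $\psi(\beta)_j=\mathrm{sign}(\beta_j)\min\{|\beta_j|/a,\lambda-\gamma\}$. Starting from $\hat\beta^{(0)}=0$, take any

$$\hat\beta^{(l+1)}\in\arg\min_\beta\left[\tfrac12\beta^T\hat\Omega\beta-\{\hat\theta+\psi(\hat\beta^{(l)})\}^T\beta+\lambda\|\beta\|_1\right]. \tag{2.2}$$

Each problem is a convex quadratic program that is bounded below, so it has a solution. The first iterate is LASSO. The next lemma shows that strict versions of the conditions in Lemma 3 of Chang *et al.* (2021) make the iteration terminate.

**Lemma 2.** *Let $0<\eta<1$, $\rho'>1/a$ and $|\mathcal A|\le q$. Suppose that $\beta^o$ has support $\mathcal A$ and satisfies*

$$\min_{j\in\mathcal A}|\beta^o_j|\ge a(\lambda-\gamma)+\eta\lambda,\qquad (\hat\theta-\hat\Omega\beta^o)_{\mathcal A}=\gamma\,\mathrm{sign}(\beta^o_{\mathcal A}),\qquad \|(\hat\theta-\hat\Omega\beta^o)_{\mathcal N}\|_\infty\le(1-\eta)\lambda .$$

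*Suppose also that $\max_j\hat\Omega_{jj}\le2$, and that $h^T\hat\Omega h\ge\rho'\|h\|_2^2$ whenever $\|h_{\mathcal N}\|_1\le\sqrt q\|h\|_2/\eta$. Then $\hat\beta^{(l)}=\beta^o$ for all $l\ge c\log(2q)$, where $c$ depends only on $\eta$, $a$ and $\rho'$.*

## 3. Minimum signal size

### 3.1. Definition

Fix constants $\pi_1\in(0,1)$, $\Delta>0$, $0<\rho<1\le\bar\rho$ and $1<v\le1/\rho$. Then $\sigma$ is fixed by (2.1). Write $\tau_k=\sigma\sqrt{2\log k/n}$. We use the following conditions.

(C1) The Mahalanobis distance is $\Delta$, $|\mathcal A|\le q$, and $\min_{j\in\mathcal A}|\beta_j^*|\ge m$.

(C2) The eigenvalues of $\Omega$ lie in $[\rho,\bar\rho]$, and $\Omega_{jj}\le1$ and $(\Omega^{-1})_{jj}\le v$ for all $j$.

(C3) As $n\to\infty$, we have $q\to\infty$, $q\le p/2$ and $q\log p=o(n)$.

Let $\mathcal P(m)$ be the class of models that satisfy (C1) and (C2). A selector $\hat{\mathcal A}$ is *consistent* over $\mathcal P(m)$ if $\inf_{\mathcal P(m)}\mathbf P(\hat{\mathcal A}=\mathcal A)\to1$. Methods may use $q$ and the fixed constants. In statements about running time, real arithmetic and random sampling have unit cost, and convex quadratic programs count as solvable in polynomial time.

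We now define a selector that combines the correction of Javanmard and Montanari (2014) with hard thresholding pursuit (Foucart, 2011). Let $\delta_n=(q\log p/n)^{1/4}$. By a measurable rule that uses only $\hat\Omega$, choose a matrix $M$ such that

$$\max_j(M\hat\Omega M^T)_{jj}\le v(1+\delta_n),\qquad \max_{|\mathcal D|\le3q}\|(I-M\hat\Omega)_{\mathcal D\mathcal D}\|_2\le\delta_n, \tag{3.1}$$

where $\|\cdot\|_2$ is the spectral norm. For a set $\mathcal S$, let $\hat\beta^{\mathcal S}$ equal $\hat\Omega_{\mathcal S\mathcal S}^{-1}\hat\theta_{\mathcal S}$ on $\mathcal S$ and zero elsewhere, and put

$$\tilde\beta^{\mathcal S}=\hat\beta^{\mathcal S}+M(\hat\theta-\hat\Omega\hat\beta^{\mathcal S}).$$

Start from $\mathcal S=\emptyset$. Replace $\mathcal S$ by $\{j:|\tilde\beta^{\mathcal S}_j|>\lambda_0\}$, keeping only the $q$ largest values if there are more. The *corrected selector* is the set obtained after $\lceil\log n\rceil$ steps. It is empty if any step is undefined.

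### 3.2. Asymptotic properties

**Theorem 1.** *Assume (C3) and fix $\epsilon\in(0,1)$.*

*(a) If $m\le(1-\epsilon)\sqrt v(\tau_p+\tau_q)$, then $\inf_{\mathcal P(m)}\mathbf P(\hat{\mathcal A}=\mathcal A)\to0$ for every selector.*

*(b) If $m\ge(1+\epsilon)\sqrt v(\tau_p+\tau_q)$, then the corrected selector with $\lambda_0=(1+\epsilon/2)\sqrt v\tau_p$ is consistent over $\mathcal P(m)$.*

*(c) If the condition of (b) holds and $q^2\log p=o(n)$, then a polynomial time version of the corrected selector is consistent over $\mathcal P(m)$.*

**Remark 1.** The only expensive step is finding $M$, because (3.1) constrains every set of $3q$ variables. The proof shows that $M=\Omega^{-1}$ is feasible with probability tending to one. Hence (b) is also attained in polynomial time when $\Omega$ is known.

For MCL, let $b_{\mathcal A}=1+\|\Omega_{\mathcal A\mathcal A}^{-1}s\|_\infty+\|\Omega_{\mathcal N\mathcal A}\Omega_{\mathcal A\mathcal A}^{-1}s\|_\infty$.

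**Theorem 2.** *Assume (C3), fix $\epsilon>0$ and let $\lambda\ge(1+\epsilon)\tau_p$. The following hold along every sequence of models in $\mathcal P(m)$.*

*(a) Let $a>1/\rho$ be fixed, $\gamma b_{\mathcal A}=o(\lambda)$ and $m\ge(1+\epsilon)(a\lambda+\sqrt v\tau_q)$. There is a constant $c$ such that, with probability tending to one,*

$$\hat\beta^{(l)}=\hat\beta^{oL,\gamma}\quad\text{and}\quad\mathrm{sign}(\hat\beta^{(l)})=\mathrm{sign}(\beta^*)\qquad\text{for all } l\ge c\log q .$$

*(b) For every $m\ge0$, LASSO satisfies $L(\hat\beta^{(1)})\le\{1+o_P(1)\}q\lambda^2/\rho$.*

**Remark 2.** We always have $b_{\mathcal A}=O(\sqrt q)$, so $\gamma=o(\lambda/\sqrt q)$ works over the whole class. Under the $\ell_\infty$ bounds assumed by Chang *et al.* (2021), $b_{\mathcal A}$ is bounded and their condition $\gamma=o(\lambda)$ suffices. Their factor $q$ in the signal size is not needed.

**Remark 3.** The arguments for Theorem 2 are close to known ones in regression. See Zhang (2013), Loh and Wainwright (2017) and Feng and Zhang (2019) for (a), and Bickel *et al.* (2009) for (b). We prove the theorem in full because the exact constants matter below.

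When $\log q$ is small relative to $\log p$, Theorem 1 requires signals of size $\sqrt v\tau_p$ and Theorem 2 requires $\tau_p/\rho$. The corresponding sample sizes differ by the factor $1/(v\rho^2)>1$. The next section shows where this factor comes from.

## 4. Limit of polynomial time methods

### 4.1. Negatively spiked sparse principal component analysis

In the problem $\mathrm{NS}(N,d,k)$, a set $\mathcal H\subset\{1,\dots,d\}$ of size $k$ is drawn uniformly. We observe $N$ independent vectors from

$$N_d\left(0,\ I-(1-\rho)\mathbf 1_{\mathcal H}\mathbf 1_{\mathcal H}^T/k\right),$$

where $\mathbf 1_{\mathcal H}$ is the indicator vector of $\mathcal H$, and we must return $\mathcal H$. For given $\rho\in(0,1)$ and $\nu\in(1,2)$, our hardness assumption is the following.

(H) There is an integer $K_0\ge3$ such that no randomized polynomial time algorithm solves $\mathrm{NS}(N,k^{K_0},k)$ with $N=O(k^\nu)$ and with probability tending to one.

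**Remark 4.** Negatively spiked sparse models are believed to need about $k^2$ samples in polynomial time (Brennan and Bresler, 2020; Buhai *et al.*, 2024; Kelner *et al.*, 2024). The last two papers give the spike random signs. In (H) the signs are equal, and we do not know whether (H) follows from their assumptions. On the other hand, (H) concerns a spike of fixed strength and allows any polynomial dimension.

The usual evidence for such assumptions is a lower bound for low-degree polynomials, and it holds with equal signs too. Let $\mathbf E_{\rm sp}$ denote expectation in $\mathrm{NS}(N,d,k)$, and $\mathbf E_{\rm null}$ expectation for $N$ independent $N_d(0,I)$ vectors.

**Lemma 3.** *If $d\ge15k^2$, then every polynomial $F$ of the data with degree at most $\min\{N,k^2/N\}$ satisfies*

$$(\mathbf E_{\rm sp}F-\mathbf E_{\rm null}F)^2\le\frac{15k^2}d\,\mathrm{Var}_{\rm null}(F).$$

In the setting of (H), polynomials of degree up to order $k^{2-\nu}$ therefore cannot detect the spike. Finding $\mathcal H$ is at least as hard as detecting it when $k\log d=o(N)$, since a candidate set can be checked through the sample variance of the sum of its coordinates. Lemma 3 supports (H) but does not prove it.

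### 4.2. Optimality of MCL and LASSO

We now present the main result. It does not assume (H).

**Theorem 3.** *Assume (C3), fix $\epsilon\in(0,1)$ and let $q\le d\le p^{1/6}$. Put $\tau_*=\tau_{p/d}-\tau_d$ and let $m\le(1-\epsilon)\tau_*/\rho$. Suppose that an algorithm performs one of the following tasks with probability tending to one, uniformly over $\mathcal P(m)$:*

*(a) it returns $\mathcal A$;*

*(b) it returns a direction $\hat\beta$, possibly dense, with $L(\hat\beta)\le(1-\epsilon)^2q\tau_*^2/\rho$.*

*Then one call to the algorithm and $O(np)$ further operations solve $\mathrm{NS}(2n,d,q-1)$ with probability tending to one.*

**Corollary 1.** *Fix $\nu\in(1,2)$ and $\epsilon\in(0,1)$, and assume (H). Let $n=\lceil q^\nu\rceil$ and $p=q^K$. For every sufficiently large integer $K$, the following hold as $q\to\infty$.*

*(a) Consistent selection over $\mathcal P(m)$ is impossible if $m\le(1-\epsilon)\sqrt v\tau_p$ and possible if $m\ge(1+\epsilon)\sqrt v\tau_p$.*

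*(b) No polynomial time selector is consistent over $\mathcal P(m)$ if $m\le(1-\epsilon)\tau_p/\rho$. A suitably tuned MCL, computed by (2.2), is consistent if $m\ge(1+\epsilon)\tau_p/\rho$.*

*(c) No polynomial time estimator has $L(\hat\beta)\le(1-\epsilon)q\tau_p^2/\rho$ with probability tending to one uniformly over $\mathcal P(0)$. A suitably tuned LASSO has this property with $1+\epsilon$ in place of $1-\epsilon$.*

*Only the negative statements in (b) and (c) use (H).*

**Remark 5.** The hard models in Theorem 3 look benign. All variances and variance inflation factors tend to one, all pairwise correlations are $O(1/q)$, and the condition number of $\Omega$ is at most $1/\rho$. Moreover $\Omega_{\mathcal N\mathcal A}=0$, so the irrepresentable condition holds. The difficulty comes from many small negative correlations among the relevant variables. Together they reduce each marginal signal by the factor $\rho$, and none of them is visible on its own when $n\ll q^2$.

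**Remark 6.** For balanced classes, the loss $q\tau_p^2/\rho$ corresponds to an excess misclassification error, at the best cut-off, of

$$\{1+o(1)\}\,\phi(\Delta/2)\left(\frac\Delta2+\frac2\Delta\right)\frac{q\log p}{\rho n},$$

where $\phi$ is the standard normal density.

**Remark 7.** Theorems 1–3 also hold for linear regression with a Gaussian design, a fixed response variance and a fixed, smaller noise variance. The upper bounds are proved under $\mathbf P_0$, which is the regression model. In the lower bounds, replace the standardized label of Lemma 5 by a standard normal variable.

## 5. Concluding remarks

We studied the smallest signals that allow exact selection in sparse Gaussian LDA with an unknown, well-conditioned covariance matrix. The statistical threshold is governed by the diagonal of the inverse covariance matrix. If (H) holds, $n=q^\nu$ with $1<\nu<2$, and $p$ is a large power of $q$, then the polynomial time threshold is governed by the least eigenvalue. In that regime the two ends of the MCL family are optimal among polynomial time methods: small $\gamma$ for selection, and $\gamma=\lambda$ for the worst-case classification loss. The gap for selection disappears once $n\gg q^2\log p$.

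The computational lower bounds are conditional on (H), and they meet the upper bounds only as $\log q/\log p\to0$. The exact polynomial time threshold for a fixed ratio remains open. Our tuning parameters also depend on the constants of the class, and we have not studied their choice from data.

## Appendix

Uniform statements are proved along an arbitrary sequence of models in the class.

**Proof of Lemma 1:** Let $n_1,n_2$ be the class sizes. We ignore the event $n_1n_2=0$, whose probability tends to zero. Put $R_0=\{n_1n_2/(n\omega)\}^{1/2}$ and $u=R_0\sqrt\omega\,\hat\theta$. Given the labels,

$$u\sim N_p(R_0\sqrt\omega\,\theta,\Sigma),\qquad n\hat\Omega=uu^T+W,$$

where $W$ is independent of $u$ and Wishart with $n-2$ degrees of freedom and scale $\Sigma$. Draw $R>0$ independently with $R^2\sim\chi^2_{n-1}$, and define

$$t=\frac n{RR_0},\qquad g=\frac{Ru}{n\sqrt\omega}-\hat\Omega\beta^* .$$

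Then $\hat\theta=t(\hat\Omega\beta^*+g)$. Both $R$ and $R_0$ equal $\sqrt n+O_P(1)$, so $t=1+o_P(1)$.

Change the law of $(R_0,R,u,W)$ by replacing the conditional mean of $u$ with $R\sqrt\omega\,\theta$. To identify the new law, take $n-1$ independent pairs with $y_i\sim N(0,1/\omega)$ and $x_i\mid y_i\sim N_p(\omega y_i\theta,\Sigma)$, and stack them as $(\mathbf X,y)$. The new law of $(R,u,W)$ is that of

$$R=\sqrt\omega\|y\|_2,\qquad u=\mathbf X^Ty/\|y\|_2,\qquad W=\mathbf X^T\mathbf X-uu^T .$$

Thus $\hat\Omega=\mathbf X^T\mathbf X/n$ and $g=\mathbf X^T(y-\mathbf X\beta^*)/n$. The rows of $\mathbf X$ are $N_p(0,\Omega)$, and $y-\mathbf X\beta^*$ is $N(0,\sigma^2I)$ and independent of $\mathbf X$. So the new law of $(\hat\Omega,g)$ is $\mathbf P_0$.

Given $(R_0,R)$, the likelihood ratio of the old law to the new one has second moment $\exp\{(R-R_0)^2\omega\Delta^2\}$. By the Cauchy–Schwarz inequality, for every event $\mathcal E$ determined by $(\hat\Omega,g)$ and every $x>0$,

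$$\mathbf P(\mathcal E)\le\mathbf P(|R-R_0|>x)+e^{x^2\omega\Delta^2/2}\,\mathbf P_0(\mathcal E)^{1/2}.$$

Let $n\to\infty$ and then $x\to\infty$. □

**Proof of Lemma 2:** The assumptions give $\hat\Omega\beta^o-\hat\theta-\psi(\beta^o)+\lambda z^o=0$, where $z^o_{\mathcal A}=\mathrm{sign}(\beta^o_{\mathcal A})$ and $\|z^o_{\mathcal N}\|_\infty\le1-\eta$. Put $w_l=\psi(\hat\beta^{(l)})-\psi(\beta^o)$ and $h=\hat\beta^{(l+1)}-\beta^o$. The optimality condition for (2.2) gives

$$\hat\Omega h+\lambda(z-z^o)=w_l \tag{A.1}$$

for a subgradient $z$ of the $\ell_1$ norm at $\hat\beta^{(l+1)}$. We have $(z_j-z^o_j)h_j\ge0$ on $\mathcal A$ and $(z_j-z_j^o)h_j\ge\eta|h_j|$ on $\mathcal N$. Hence

$$h^T\hat\Omega h+\eta\lambda\|h_{\mathcal N}\|_1\le\|w_l\|_2\|h\|_2 .$$

If $\|w_l\|_2\le\lambda\sqrt q$, as is true for $l=0$, the eigenvalue assumption applies to $h$. Since $\psi$ is $1/a$-Lipschitz, we obtain

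$$\|h\|_2\le\frac{\|w_l\|_2}{\rho'},\qquad h^T\hat\Omega h\le\frac{\|w_l\|_2^2}{\rho'},\qquad\|w_{l+1}\|_2\le\frac{\|w_l\|_2}{a\rho'} .$$

By induction, $\|w_l\|_2\le(a\rho')^{-l}\lambda\sqrt q$. After $O(\log 2q)$ steps we therefore have $(1+1/\rho'+\sqrt{2/\rho'})\|w_l\|_2<\eta\lambda$.

At such a step, $\|\hat\Omega h\|_\infty\le(2h^T\hat\Omega h)^{1/2}$ and (A.1) give $|z_j|<1$ on $\mathcal N$, so $\hat\beta^{(l+1)}_{\mathcal N}=0$. Also $\|h\|_\infty<\eta\lambda$, so $\psi(\hat\beta^{(l+1)})$ and $\psi(\beta^o)$ agree on $\mathcal A$. Thus $w_{l+1}=0$, and all later iterates equal $\beta^o$. □

The next lemma collects the probability bounds needed for Theorems 1 and 2.

**Lemma 4.** *Under (C1)–(C3), the following hold.*

*(a) If $\kappa\log p=o(n)$, then $h^T\hat\Omega h=\{1+o_P(1)\}h^T\Omega h$ uniformly over vectors with at most $\kappa$ non-zero entries.*

*(b) For each fixed $c$, $h^T\hat\Omega h\ge\{1-o_P(1)\}h^T\Omega h$ uniformly over $\|h\|_1\le c\sqrt q\|h\|_2$.*

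*(c) We have $\max_j(\Omega^{-1}\hat\Omega\Omega^{-1})_{jj}\le v+O_P(\sqrt{\log p/n})$. For $\kappa\in\{2,3q\}$,*

$$\max_{|\mathcal D|\le\kappa}\|(I-\Omega^{-1}\hat\Omega)_{\mathcal D\mathcal D}\|_2=O_P\left(\sqrt{\kappa\log p/n}\right).$$

*(d) Both $\|g\|_\infty$ and $\|g_{\mathcal N}-\hat\Omega_{\mathcal N\mathcal A}\hat\Omega_{\mathcal A\mathcal A}^{-1}g_{\mathcal A}\|_\infty$ are at most $\{1+o_P(1)\}\tau_p$. Moreover,*

$$\|\hat\Omega_{\mathcal A\mathcal A}^{-1}g_{\mathcal A}\|_\infty\le\{1+o_P(1)\}\sqrt v\tau_q,\qquad\|g_{\mathcal A}\|_2=O_P(\sqrt{q/n}).$$

*(e) With probability tending to one, $\|\hat\Omega_{\mathcal A\mathcal A}^{-1}s\|_\infty+\|\hat\Omega_{\mathcal N\mathcal A}\hat\Omega_{\mathcal A\mathcal A}^{-1}s\|_\infty\le2b_{\mathcal A}$.*

**Proof of Lemma 4:** Lemma 1 preserves $o_P$ and $O_P$ statements, so we work under $\mathbf P_0$ and write $\hat\Omega=\mathbf X^T\mathbf X/n$.

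The singular values of an $N\times j$ standard Gaussian matrix, $j\le N$, lie within $\sqrt j+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Put $G=\Omega^{-1/2}\hat\Omega\Omega^{-1/2}-I$. There are at most $p^\kappa$ subspaces $\Omega^{1/2}\mathbb R^{\mathcal D}+\Omega^{-1/2}\mathbb R^{\mathcal D}$ with $|\mathcal D|=\min(\kappa,p)$, and each has dimension at most $2\kappa$. A union bound gives $|x^TGy|=O_P(\sqrt{\kappa\log p/n})$, uniformly over unit vectors $x,y$ in a common such subspace. With (C2), this proves (a) and (c).

For (b) we use Maurey's sampling argument, as in Oliveira (2016). Choose $\kappa$ with $q=o(\kappa)$ and $\kappa\log p=o(n)$, and fix $\epsilon'\in(0,1)$. By (a), with probability tending to one, the quadratic form of $H=\hat\Omega-(1-\epsilon')\Omega$ is non-negative on $\kappa$-sparse vectors and $\max_jH_{jj}\le2$. Let $V$ be the average of $\kappa$ independent vectors, each equal to $\|h\|_1\mathrm{sign}(h_j)e_j$ with probability $|h_j|/\|h\|_1$, where $e_j$ is the $j$th coordinate vector. Then

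$$0\le\mathbf E_V(V^THV)\le(1-1/\kappa)h^THh+2\|h\|_1^2/\kappa .$$

Hence $h^THh\ge-2c^2q\|h\|_2^2/(\kappa-1)$, which proves (b).

For (d), condition on $\hat\Omega$. All the coordinates involved are centered normal variables. Those of the first two vectors have variance at most $\sigma^2\max_j\hat\Omega_{jj}/n$. Those of the third have variance $\sigma^2(\hat\Omega_{\mathcal A\mathcal A}^{-1})_{jj}/n$. Now use (a), the inequality $(\Omega_{\mathcal A\mathcal A}^{-1})_{jj}\le(\Omega^{-1})_{jj}\le v$, and a union bound. The last claim follows from $\mathbf E_0\|g_{\mathcal A}\|_2^2\le\sigma^2q/n$.

For (e), let $q'=|\mathcal A|$. For fixed $x\ne0$, the ratio $n\,x^T\Omega_{\mathcal A\mathcal A}^{-1}x/x^T\hat\Omega_{\mathcal A\mathcal A}^{-1}x$ has the $\chi^2_{n-q'}$ distribution (Muirhead, 1982, Section 3.2). Apply this to $x=e_j\pm s/\sqrt{q'}$ and subtract the two quadratic forms. Uniformly in $j\in\mathcal A$,

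$$(\hat\Omega_{\mathcal A\mathcal A}^{-1}s)_j=\frac n{n-q'}(\Omega_{\mathcal A\mathcal A}^{-1}s)_j+O_P\left(\sqrt{q\log p/n}\right).$$

For $j\in\mathcal N$, regress the $j$th column of $\mathbf X$ on $\mathbf X_{\mathcal A}$. Given $\mathbf X_{\mathcal A}$, the variable $\hat\Omega_{j\mathcal A}\hat\Omega_{\mathcal A\mathcal A}^{-1}s$ is normal with mean $\Omega_{j\mathcal A}\Omega_{\mathcal A\mathcal A}^{-1}s$ and variance at most $s^T\hat\Omega_{\mathcal A\mathcal A}^{-1}s/n=O_P(q/n)$. A union bound and (C3) complete the proof. □

Both lower bounds use the following family of models. Let $\xi=(-1)^C\sqrt\omega/\pi_C$ be the standardized label, which has mean zero and variance one.

**Lemma 5.** *Let $\Gamma$ be a positive definite matrix of order $p-1$ and let $f\in\mathbb R^{p-1}$. Suppose that $D=f^T\Gamma^{-1}f<\omega\Delta^2$, and define $r\in(0,1)$ by $1-r^2=\omega\sigma^2(1+D)$. Take $\xi$, $e\sim N(0,1)$ and $U\sim N_{p-1}(0,\Gamma)$ independent, and put*

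$$X_1=r\xi+\sqrt{1-r^2}\,e,\qquad\zeta=\sqrt{1-r^2}\,\xi-re,\qquad X_{-1}=\zeta f+U .$$

*This is an LDA model with Mahalanobis distance $\Delta$, and*

$$\Omega=\mathrm{diag}(1,\Gamma+ff^T),\qquad\beta_1^*=\frac r{\sqrt\omega},\qquad\beta^*_{-1}=\frac{\sigma\,\Gamma^{-1}f}{\sqrt{1+D}} .$$

**Proof of Lemma 5:** The vector $X$ equals $\xi\,(r,\sqrt{1-r^2}f)$ plus an independent non-degenerate normal vector. The two values of $\xi$ differ by $1/\sqrt\omega$, so $\theta=(r,\sqrt{1-r^2}f)/\sqrt\omega$. The variables $X_1$ and $\zeta$ are uncorrelated with variance one, which gives $\Omega$. The identity $(\Gamma+ff^T)^{-1}f=\Gamma^{-1}f/(1+D)$ gives $\beta^*$. Finally, $1/\omega-\theta^T\beta^*=(1-r^2)/\{\omega(1+D)\}=\sigma^2$, so the distance is $\Delta$ by (2.1). □

In both uses of Lemma 5 we have $D\to0$ and $m\to0$, so $\beta_1^*\ge m$ for large $n$. We write $\boldsymbol\zeta\in\mathbb R^n$ for the sample values of $\zeta$. This vector is a function of the labels, the first variable and $r$, and it satisfies $\|\boldsymbol\zeta\|_2^2/n=1+o_P(1)$.

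**Proof of Theorem 1:** (a) Let $\alpha=(1-\epsilon/2)(\tau_p+\tau_q)/\sigma$. For $\mathcal T\subset\{2,\dots,p\}$ of size $q-1$, apply Lemma 5 with $\Gamma=I/v$ and $f=\alpha\mathbf 1_{\mathcal T}/\sqrt v$. Then $D=(q-1)\alpha^2\to0$, and $\beta_j^*=\sigma\alpha\sqrt{v/(1+D)}\ge m$ on $\mathcal T$ for large $n$. Since $\rho\le1/v<1$ and $\|f\|_2\to0$, these models belong to $\mathcal P(m)$ for large $n$.

Draw $\mathcal T$ uniformly, and let $\mathbf X_j$ be the $j$th column of the data. Given $\boldsymbol\zeta$ and $\mathcal T$, the statistics $Y_j=\sqrt v\,\boldsymbol\zeta^T\mathbf X_j/\|\boldsymbol\zeta\|_2$, $j\ge2$, are independent normal variables with variance one. Their means are $\mu=\alpha\|\boldsymbol\zeta\|_2$ on $\mathcal T$ and zero elsewhere. The likelihood of $\mathcal T$ is proportional to $\exp(\mu\sum_{j\in\mathcal T}Y_j)$, so the rule with the largest average success probability selects the $q-1$ largest $Y_j$. However,

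$$\min_{j\in\mathcal T}Y_j=\mu-\{1+o_P(1)\}\sqrt{2\log q},\qquad\max_{j\notin\mathcal T}Y_j=\{1+o_P(1)\}\sqrt{2\log p},$$

and $\mu=\{1-\epsilon/2+o_P(1)\}(\sqrt{2\log p}+\sqrt{2\log q})$. Its success probability therefore tends to zero.

(b) By Lemma 4(c), $\Omega^{-1}$ satisfies (3.1) with probability tending to one, so $M$ exists. Put $F=I-M\hat\Omega$. Then

$$\tilde\beta^{\mathcal S}-\tilde\beta^{\mathcal A}=F(\hat\beta^{\mathcal S}-\hat\beta^{\mathcal A}),\qquad\tilde\beta_j^{\mathcal A}=t\left\{\beta_j^*+(Mg)_j+F_{j\mathcal A}\hat\Omega_{\mathcal A\mathcal A}^{-1}g_{\mathcal A}\right\}.$$

The matrix $M$ depends only on $\hat\Omega$, and $\|F_{j\mathcal A}\|_2\le\delta_n$. Under $\mathbf P_0$ and given $\hat\Omega$, the sum of the last two terms in braces is thus a centered normal variable. Its standard deviation is at most $\{1+o_P(1)\}\sigma\sqrt{v/n}$, uniformly in $j$. Also,

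$$\lambda_0+\sqrt v\tau_q\le\frac{1+\epsilon/2}{1+\epsilon}\,m .$$

By union bounds over $\mathcal N$ and $\mathcal A$ and by Lemma 1, there is a constant $\eta>0$ such that, with probability tending to one,

$$|\tilde\beta_j^{\mathcal A}|\le(1-\eta)\lambda_0\quad(j\in\mathcal N),\qquad|\tilde\beta_j^{\mathcal A}|\ge\lambda_0+\eta|\beta_j^*|\quad(j\in\mathcal A). \tag{A.2}$$

By Lemma 4(a) and (d), we may also assume the following:

- $|\hat\beta_j^{\mathcal A}|\le2|\beta_j^*|$ on $\mathcal A$;
- the vector $z=\hat\theta-\hat\Omega\hat\beta^{\mathcal A}$, which vanishes on $\mathcal A$, satisfies $\|z\|_\infty\le\lambda_0$;
- all principal submatrices of $\hat\Omega$ of order at most $2q$ have eigenvalues in $[\rho/2,2\bar\rho]$.

The rest of the argument is deterministic. For $|\mathcal S|\le q$, define

$$\mathrm{err}(\mathcal S)^2=\lambda_0^2|\mathcal S\setminus\mathcal A|+\|\beta^*_{\mathcal A\setminus\mathcal S}\|_2^2 .$$

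The vector $h=\hat\beta^{\mathcal S}-\hat\beta^{\mathcal A}$ is supported on $\mathcal S\cup\mathcal A$. It satisfies $(\hat\Omega h)_{\mathcal S}=z_{\mathcal S}$ and $h_{\mathcal A\setminus\mathcal S}=-\hat\beta^{\mathcal A}_{\mathcal A\setminus\mathcal S}$. Hence

$$\frac\rho2\|h\|_2^2\le h^T\hat\Omega h\le\|h\|_2\left(\lambda_0|\mathcal S\setminus\mathcal A|^{1/2}+4\bar\rho\|\beta^*_{\mathcal A\setminus\mathcal S}\|_2\right),$$

so $\|h\|_2\le c_1\mathrm{err}(\mathcal S)$ for a constant $c_1$.

Let $\mathcal S'$ be the set that follows $\mathcal S$, and put $x=Fh$. By (A.2), $|x_i|\ge\eta\lambda_0$ for $i\in\mathcal S'\setminus\mathcal A$. Now let $j\in\mathcal A\setminus\mathcal S'$. If $|\tilde\beta_j^{\mathcal S}|\le\lambda_0$, then $|x_j|\ge\eta|\beta_j^*|$. Otherwise $|\mathcal S'|=q$, so $|\mathcal S'\setminus\mathcal A|\ge|\mathcal A\setminus\mathcal S'|$. We can then match such indices $j$ with distinct indices $i\in\mathcal S'\setminus\mathcal A$. Each pair has $|\tilde\beta_i^{\mathcal S}|\ge|\tilde\beta_j^{\mathcal S}|$, and hence $|x_i|+|x_j|\ge\eta|\beta_j^*|$. Summing squares and using (3.1) with $\mathcal D=\mathcal S\cup\mathcal S'\cup\mathcal A$ gives

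$$\eta^2\mathrm{err}(\mathcal S')^2\le3\|x_{\mathcal S'\cup\mathcal A}\|_2^2\le3\delta_n^2c_1^2\,\mathrm{err}(\mathcal S)^2 .$$

Since $\delta_n\to0$, each step divides the error by at least 3 for large $n$. Initially, $\mathrm{err}(\emptyset)=\|\beta^*\|_2\le(\rho\omega)^{-1/2}$. After $\lceil\log n\rceil$ steps the error is $O(1/n)$, which is below $\lambda_0\le m$. This forces $\mathcal S=\mathcal A$.

(c) Take $\delta_n=(q^2\log p/n)^{1/4}$. Choose the $j$th row of $M$ to minimize $x^T\hat\Omega x$ subject to $\|\hat\Omega x-e_j\|_\infty\le\delta_n/(3q)$. These are the convex quadratic programs of Javanmard and Montanari (2014). By Lemma 4(c) with $\kappa=2$, the rows of $\Omega^{-1}$ are feasible and have objective values at most $v(1+\delta_n)$, with probability tending to one. The entrywise constraint implies the second inequality in (3.1). Hence the proof of (b) applies. □

**Proof of Theorem 2:** (a) Define $\beta^o_{\mathcal A}=\hat\Omega_{\mathcal A\mathcal A}^{-1}(\hat\theta_{\mathcal A}-\gamma s)$ and $\beta^o_{\mathcal N}=0$. By Lemma 1,

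$$\beta^o_{\mathcal A}=t\left(\beta^*_{\mathcal A}+\hat\Omega_{\mathcal A\mathcal A}^{-1}g_{\mathcal A}\right)-\gamma\hat\Omega_{\mathcal A\mathcal A}^{-1}s,$$

$$(\hat\theta-\hat\Omega\beta^o)_{\mathcal N}=t\left(g_{\mathcal N}-\hat\Omega_{\mathcal N\mathcal A}\hat\Omega_{\mathcal A\mathcal A}^{-1}g_{\mathcal A}\right)+\gamma\hat\Omega_{\mathcal N\mathcal A}\hat\Omega_{\mathcal A\mathcal A}^{-1}s .$$

Lemma 4(d) and (e) give

$$\min_{j\in\mathcal A}s_j\beta_j^o\ge\{1+\epsilon-o_P(1)\}a\lambda,\qquad\|(\hat\theta-\hat\Omega\beta^o)_{\mathcal N}\|_\infty\le\left\{\frac1{1+\epsilon}+o_P(1)\right\}\lambda .$$

With probability tending to one, $\beta^o_{\mathcal A}$ therefore has sign $s$. It then satisfies the optimality condition of the strictly convex oracle problem, so $\beta^o=\hat\beta^{oL,\gamma}$. The conditions of Lemma 2 on $\beta^o$ hold for a small constant $\eta$. Its conditions on $\hat\Omega$ hold for any fixed $\rho'\in(1/a,\rho)$, by Lemma 4(a) and (b). Lemma 2 now gives the claim.

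(b) Put $h=\hat\beta^{(1)}-t\beta^*$. The optimality condition is $\hat\Omega h=tg-\lambda z$, where $\|z\|_\infty\le1$ and $z_jh_j=|h_j|$ on $\mathcal N$. Multiply by $h$ and use Lemma 4(d). For a constant $\eta>0$, with probability tending to one,

$$h^T\hat\Omega h+\eta\lambda\|h_{\mathcal N}\|_1\le(\lambda\sqrt q+t\|g_{\mathcal A}\|_2)\|h\|_2=\{1+o_P(1)\}\lambda\sqrt q\|h\|_2 .$$

Thus Lemma 4(b) applies to $h$. Since $\|h\|_2^2\le h^T\Omega h/\rho$, we obtain $h^T\Omega h\le\{1+o_P(1)\}q\lambda^2/\rho$. Finally, $L(\hat\beta^{(1)})\le h^T\Omega h/t^2$. □

**Proof of Lemma 3:** We follow the Hermite calculation of Bandeira *et al.* (2020). Let $x=\mathbf 1_{\mathcal H}/\sqrt k$. Given $\mathcal H$, the likelihood ratio of one observation $y$ is $\sum_{i\ge0}c_i\mathrm{He}_{2i}(x^Ty)$, where the $\mathrm{He}_l$ are the orthonormal Hermite polynomials and $c_i^2=(1-\rho)^{2i}\binom{2i}i4^{-i}$.

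For unit vectors $x$ and $x'$, the inner product of $\mathrm{He}_l(x^Ty)$ and $\mathrm{He}_{l'}(x'^Ty)$ is $(x^Tx')^l$ if $l=l'$, and zero otherwise. Consider two sets with intersection of size $j$. The parts of degree $2i$ of their $N$-sample likelihood ratios have inner product $a_i\{(1-\rho)j/k\}^{2i}$, where $\sum_ia_iz^i=(1-z)^{-N/2}$.

Let $\ell=\min\{N,k^2/N\}$, and let $J$ be the size of the intersection of two independent copies of $\mathcal H$. By the Cauchy–Schwarz inequality,

$$(\mathbf E_{\rm sp}F-\mathbf E_{\rm null}F)^2\le\mathrm{Var}_{\rm null}(F)\ \mathbf E\sum_{1\le i\le\ell/2}a_i(J/k)^{2i}.$$

For these $i$ we have $a_i\le N^i/i!\le(N\ell)^i/(i!)^2\le k^{2i}/(i!)^2$. The sum is therefore zero if $J=0$ and at most $e^{2J}$ otherwise. Since $\mathbf P(J\ge j)\le\binom kj(k/d)^j\le(k^2/d)^j$, its expectation is at most $\sum_{j\ge1}(e^2k^2/d)^j\le15k^2/d$. □

The reduction uses the fact that one shifted coordinate among many cannot be detected (Ingster, 1997). We need a quantitative form.

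**Lemma 6.** *Let $B\ge2$, $z=\sqrt{2\log B}$ and $0\le\mu\le z$. The total variation distance between $N_B(0,I)$ and the mixture $B^{-1}\sum_{i=1}^BN_B(\mu e_i,I)$ is at most $\max\{e^{-(z-\mu)^2/2},B^{-1/4}\}$.*

**Proof of Lemma 6:** The distance is $\mathbf E|\Lambda-1|/2$, where $\Lambda=B^{-1}\sum_i\exp(\mu Y_i-\mu^2/2)$ and the $Y_i$ are independent standard normal variables. If $\mu\le z/2$, then $\mathrm{Var}(\Lambda)\le e^{\mu^2}/B\le B^{-1/2}$, which is enough.

If $\mu>z/2$, write $\Lambda=\Lambda'+\Lambda''$, where $\Lambda'$ collects the terms with $Y_i\le z$. Then $\mathbf E\Lambda''=\Phi(\mu-z)\le e^{-(z-\mu)^2/2}/2$. On $\{Y_i\le z\}$ we have $2\mu Y_i\le(2\mu-z)z+zY_i$, so

$$\mathrm{Var}(\Lambda')\le B^{-1}\exp\{(2\mu-z)z-\mu^2+z^2/2\}=e^{-(z-\mu)^2}.$$

The claim follows from $\mathbf E|\Lambda-1|\le\mathrm{Var}(\Lambda')^{1/2}+2\mathbf E\Lambda''$. □

**Proof of Theorem 3:** Put $k=q-1$ and $\alpha=(1-\epsilon/2)\tau_*/\sigma$. By (C3), $k\alpha^2\to0$.

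*Step 1: the target models.* For $\mathcal T\subset\{2,\dots,p\}$ of size $k$, let $P_{\mathcal T}$ be the model of Lemma 5 with

$$\Gamma=I-(1-\rho)\mathbf 1_{\mathcal T}\mathbf 1_{\mathcal T}^T/k,\qquad f=\alpha\mathbf 1_{\mathcal T}.$$

Then $\Gamma^{-1}f=\alpha\mathbf 1_{\mathcal T}/\rho$ and $D=k\alpha^2/\rho\to0$. The number $r$ does not depend on $\mathcal T$. We have $\mathcal A=\{1\}\cup\mathcal T$ and

$$\beta_j^*=\frac{(1-\epsilon/2)\tau_*}{\rho\sqrt{1+D}},\qquad j\in\mathcal T, \tag{A.3}$$

which is at least $m$ for large $n$. The matrix $\Omega$ has eigenvalue $\rho+k\alpha^2$ in the direction $\mathbf 1_{\mathcal T}$, and all its other eigenvalues equal one. For large $n$, its eigenvalues therefore lie in $[\rho,1]$, its diagonal is at most one, and $(\Omega^{-1})_{jj}\le1+(1/\rho-1)/k\le v$. Hence $P_{\mathcal T}\in\mathcal P(m)$.

*Step 2: the construction.* Split the data of $\mathrm{NS}(2n,d,k)$ into two $n\times d$ matrices $V$ and $V'$. Let $B=\lfloor(p-1)/d\rfloor$, and fix $d$ disjoint blocks of size $B$ in $\{2,\dots,p\}$. Build a labelled data set as follows.

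1. Draw $n$ labels, the first variable and $\boldsymbol\zeta$ as in Lemma 5.
2. For each $j\le d$, place the column $V_j+\alpha\boldsymbol\zeta$ at an independent uniform position of block $j$.
3. Fill all remaining columns with independent standard normal entries.

This takes $O(np)$ operations and does not use $\mathcal H$. Let $\mathcal T$ be the set of positions given to the columns $j\in\mathcal H$.

*Step 3: the law of the data.* Condition on $\mathcal H$, $\mathcal T$, the labels and the first variable, and put $\mu=\alpha\|\boldsymbol\zeta\|_2$. The blocks indexed by $\mathcal H$, together with the columns outside all blocks, have exactly their conditional law under $P_{\mathcal T}$.

The columns $V_j$ with $j\notin\mathcal H$ are standard normal, and they are independent of each other and of $V_{\mathcal H}$. So the other blocks are independent of each other and of the rest of the data. Each is a standard normal matrix in which one uniformly chosen column has been shifted by $\alpha\boldsymbol\zeta$. Under $P_{\mathcal T}$ it would have no shift. The two laws differ only in the projections of the columns on $\boldsymbol\zeta/\|\boldsymbol\zeta\|_2$, so Lemma 6 bounds their distance.

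We have

$$\mu=\{1-\epsilon/2+o_P(1)\}\left\{\sqrt{2\log(p/d)}-\sqrt{2\log d}\right\},\qquad\sqrt{2\log B}=\sqrt{2\log(p/d)}-o(1).$$

The difference of square roots tends to infinity because $d\le p^{1/6}$. Hence $\sqrt{2\log B}-\mu\ge\sqrt{2\log d}+1$ with probability tending to one. On this event, the sum of the distances over the blocks is at most

$$\max\left\{e^{-\sqrt{2\log d}},\ dB^{-1/4}\right\}\to0 .$$

Thus, given $\mathcal H$ and $\mathcal T$, the constructed data are within $o(1)$ in total variation of $n$ independent samples from $P_{\mathcal T}$, uniformly in $\mathcal H$ and $\mathcal T$. On these data, the algorithm performs its task for $P_{\mathcal T}$ with probability tending to one.

*Step 4: recovering $\mathcal H$.* In case (a), the algorithm returns $\{1\}\cup\mathcal T$, and the indices of the blocks that meet $\mathcal T$ form $\mathcal H$.

In case (b), $\Omega\succeq\rho I$ implies that $\|c\hat\beta-\beta^*\|_2\le(1-\epsilon)\sqrt q\tau_*/\rho$ for some $c$. By (A.3) and the inequality $1-\epsilon<(1-\epsilon/2)^2$, for large $n$,

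$$\|c\hat\beta_{-1}-\beta^*_{-1}\|_2\le(1-\epsilon/2)\|\beta^*_{-1}\|_2 .$$

So the squared cosine of the angle between $\hat\beta_{-1}$ and $\mathbf 1_{\mathcal T}$ is at least $\epsilon/2$. Restrict $\hat\beta$ to the $d$ inserted columns, and normalize it to a unit vector $w\in\mathbb R^d$. The restriction keeps the inner product with $\mathbf 1_{\mathcal T}$ and does not increase the norm. Hence $|w^T\mathbf 1_{\mathcal H}|\ge\sqrt{\epsilon k/2}$.

Compute $y=w-V'^TV'w/n$. Given $\mathcal H$, the matrix $V'$ is independent of $w$, and

$$\mathbf E(y\mid w,\mathcal H)=(1-\rho)\frac{w^T\mathbf 1_{\mathcal H}}k\,\mathbf 1_{\mathcal H}.$$

This mean is zero outside $\mathcal H$ and has absolute value at least $(1-\rho)\sqrt{\epsilon/(2k)}$ on $\mathcal H$. Each coordinate of $V'^TV'w/n$ is an average of $n$ independent products of two centered normal variables with variances at most one. By Bernstein's inequality, the largest deviation of a coordinate from its mean is $O_P(\sqrt{\log d/n})=o_P(k^{-1/2})$. The $k$ largest values of $|y_j|$ therefore identify $\mathcal H$ with probability tending to one. □

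**Proof of Corollary 1:** Condition (C3) holds and $\tau_q=\tau_p/\sqrt K$, so (a) follows from Theorem 1 for large $K$. The positive statements in (b) and (c) follow from Theorem 2, applied with $\epsilon/8$ in place of $\epsilon$ and with

$$\lambda=(1+\epsilon/8)\tau_p,\qquad a=(1+\epsilon/8)/\rho,\qquad\gamma=o(\lambda/\sqrt q).$$

For the negative statements, take $d=(q-1)^{K_0}$ and $K\ge6K_0$. Then $\tau_*/\tau_p\to\sqrt{1-K_0/K}-\sqrt{K_0/K}$, which is arbitrarily close to one for large $K$. By Theorem 3 with $\epsilon/4$ in place of $\epsilon$, a polynomial time method with either property would solve $\mathrm{NS}(2n,d,q-1)$ in time polynomial in $q$. This contradicts (H). □
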